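# Exact Analysis of Search Topology: When $h^+$ Has No Local Minima for Any Sequence of Goals

Claude

*Autonomous unpublished manuscript*

## Abstract

Hoffmann (2011) showed that the optimal delete relaxation heuristic $h^+$ has no local minima if the causal graph is acyclic and all transitions are invertible. His criteria are only sufficient, they treat one task at a time, and the exact question is **PSPACE**-complete. We show that exact analysis becomes easier if one asks for more. Call a planning system *robust* if $h^+$ has no local minima for any *sequence* of goals. Our main result is that a STRIPS system fails to be robust if and only if it has a *trap*, an explicit witness built from subsets of its add lists. For add lists of bounded size, deciding robustness is therefore in $\Pi_2^p$, and it is complete for that class from size 4 on. For unary finite-domain operators, with any causal graph, robustness is equivalent to invertibility within the relaxation. It is then **coNP**-complete, and it yields plans with polynomial delay. With single goals in place of sequences, the unary question remains **PSPACE**-complete. Finally, it is decidable whether *all instances* of a lifted domain are robust, both for stratified unary domains and for monadic domains whose actions add facts about one object. For a fixed goal, absence of local minima is undecidable in the first of these classes.

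## 1. Introduction

Ignoring delete lists is the basis of many successful planners. Hoffmann (2005) explained much of this success by proving that, in a range of benchmarks, the optimal relaxation heuristic $h^+$ has no local minima. Each proof was made by hand and covers the infinitely many instances of a domain. He then asked whether a machine could obtain such results without running any search. His answer (Hoffmann, 2011), the TorchLight tool, grows out of one basic result: an acyclic causal graph with invertible transitions excludes local minima.

Two gaps remain. First, the criteria are not necessary, so nothing is learned when they fail. Second, they apply to one ground task, not to a domain. There are good reasons for both. Deciding whether a plateau has an exit is a reachability problem, and is **PSPACE**-complete (Hoffmann, 2011, Theorem 1). At the level of domains, we will see that the question is undecidable.

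Note, however, that the basic result never mentions the goal. Its proof shows that each variable can serve whatever *sequence* of requests the variables below it may make. We take this as a definition. A system, consisting of operators and legal states, is *robust* if $h^+$ has no local minima for any sequence of goals. Robustness quantifies over infinitely many tasks, each of which may be hard to analyze. Nevertheless:

> *If some sequence of goals has a local minimum, then some sequence of goals has one whose plateau is described by a formula built from subsets of add lists.*

This holds for arbitrary STRIPS operators, and it removes reachability from the problem. For bounded add lists, robustness is in $\Pi_2^p$. For unary finite-domain operators, acyclicity and invertibility are replaced by a single condition that is necessary and sufficient, and is in **coNP**. If the variables are also binary, the contrast is sharp: the question is **PSPACE**-complete for all single goals, and **coNP**-complete for all pairs of consecutive goals.

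The characterizations also give decision procedures for two classes of lifted domains. One class contains Logistics, and the other contains Gripper and Simple-TSP.

There is a price. Robustness is strictly stronger than the absence of local minima for the usual goals of a benchmark. It holds in Logistics, Gripper, Ferry and Simple-TSP, but fails in Miconic-STRIPS and Blocksworld-NoArm. Also, our exact tests are not polynomial.

Section 2 gives the background, Section 3 an example, and Section 4 a synopsis. Sections 5, 6 and 7 treat arbitrary operators, unary operators, and lifted domains. Section 8 considers benchmarks, Section 9 discusses related work, and Section 10 concludes. The main text outlines the arguments. All proofs are given in full in Appendix A.

## 2. Background

A *system* $\Sigma=(\mathcal F,O,S)$ consists of finite sets of facts and STRIPS operators, and a nonempty set $S\subseteq 2^{\mathcal F}$ of legal *states*. An operator $o$ is applicable in $s$ if $\mathrm{pre}_o\subseteq s$, and leads to $(s\setminus\mathrm{del}_o)\cup\mathrm{add}_o$. We require that $S$ is closed under operator application and that every fact occurs in some state. Typically $S$ is defined by mutex invariants. As an input, it is given by a Boolean circuit. A *goal* is any subset of a state.

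In a *finite-domain* system, the facts are pairs $(x,c)$ of a variable $x\in X$ and a value, and all complete assignments are states. Preconditions and effects are partial assignments, and an effect deletes the other values of its variables. Such a system is *unary* if each operator affects one variable. We write $s[x:=c]$ for $s$ with $x$ set to $c$. A binary variable can be *toggled* under a condition if, for both of its values, there is an operator setting that value under that condition.

A *relaxed plan* from $s$ for a fact set $F$ is an operator sequence that achieves $F$ when deletes are ignored. Its *result* is the union of $s$ and its add lists. By $h^+(s,F)$ we denote the least length of such a plan, or $\infty$ if there is none. The set $F$ need not be a goal. Clearly, $h^+(s,F)$ does not increase when $s$ grows or $F$ shrinks.

Fix a goal. A path is *monotone* if $h^+$ never increases along it. A state with $0<h^+<\infty$ is a *local minimum* if no monotone path leads from it to a smaller value. To exclude this, it suffices to reach a smaller value without exceeding the initial one. If there are no local minima, then every state of finite value has a monotone path to the goal.

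An *itinerary* is a sequence $g_1,\dots,g_m$ of goals, to be achieved in this order. Its task adds to $\Sigma$ a counter with values $0,\dots,m$ and goal value $m$. The counter can step from $j-1$ to $j$ under condition $g_j$. The heuristic value of a state $(s,j)$ of this task is
$$m-j+h^+(s,\;g_{j+1}\cup\dots\cup g_m).$$

**Definition 1.** *A system is* robust *if no itinerary task has a local minimum.*

We have not fixed an initial state. For a finite-domain system whose facts are all relaxed reachable from $s_I$, this makes no difference. If no local minimum is reachable from $s_I$, then every state is reachable, as one sees by taking that state as the goal.

Call a path from $s$ *$F$-safe* if $h^+(\cdot,F)$ never exceeds $h^+(s,F)$ on it.

**Lemma 1.** *A system is robust iff the following holds.*

(R) *For every state $s$, fact set $F$ with $h^+(s,F)<\infty$, and goal $g\subseteq F$, some $F$-safe path leads from $s$ to a state containing $g$.*

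Taking $F=g$ shows that a robust system has no local minima for any ordinary goal.

Robustness is exactly what the causal graph argument needs. A *client* of $\Sigma$ is a new variable whose operators change only that variable and have goals of $\Sigma$ as their conditions. Its transitions must be invertible: each transition $(c,c')$ has a reverse $(c',c)$ whose conditions are among those of $(c,c')$. Any value of the client may be combined with any state of $\Sigma$.

**Proposition 1.** *Adding a client to a robust system yields a robust system. If $\Sigma$ is not robust, then adding a suitable client yields a local minimum for an ordinary goal.*

Starting from the empty system, we recover Hoffmann's basic result. Moreover, the robust systems are the largest class that is free of local minima for all goals and closed under adding clients.

One might hope that quantifying over all ordinary goals already simplifies the analysis. It does not:

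**Theorem 1.** *Given a unary system with binary variables, it is* **PSPACE**-*complete to decide whether no state is a local minimum for any single goal.*

## 3. An Illustrative Example

Arrange binary variables $x_1,\dots,x_n$ in a ring. Let $x_i$ be toggled if $x_{i+1}=1$, and also if $x_{i-1}=0$. All transitions are invertible, but the causal graph is cyclic.

For $n=4$, consider $s=1010$, $t=1100$ and the itinerary $t,s$. Until $t$ is reached, the heuristic is $2+h^+(\cdot,F)$ with $F=s\cup t$. We have $h^+(\cdot,F)=2$ in $1010$, $1110$ and $1000$. None of these states has a step to $t$. Toggling $x_1$ or $x_4$ leaves three facts of $F$ missing, and so raises the heuristic. Thus $s$ is a local minimum, although $t$ can be reached via $1000$, $0000$ and $0100$.

Now look at the *last* step of each relaxed plan. From $1110$ it adds $x_3=0$, and from $1000$ it adds $x_2=1$. The plateau consists of all states inside $F$ that lack one of these two facts. This is no accident. Dropping the last step leaves a problem with a smaller heuristic value. In a minimal counterexample, that smaller problem is harmless, so all of its states can be visited without leaving the plateau.

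For $n=3$, the state space is a cube with three edges removed, one from each face. The cube and all its faces are connected, and Theorem 4 will show that the system is robust. Yet its causal graph is complete.

## 4. Synopsis of Technical Results

Our results come in three parts. In (A), Section 5, we turn the observation above into a characterization of robustness for arbitrary operators. In (B), Section 6, we show that for unary operators the characterization need not refer to heuristic values at all. In (C), Section 7, we use (A) and (B) to analyze lifted domains. Table 1 gives an overview.

| Input | No local minima for | Status | Theorem |
|---|---|---|---|
| Unary system | all single goals | **PSPACE**-complete | 1 |
| System with add lists of size at most $e$, fixed $e\ge4$ | all itineraries | $\Pi_2^p$-complete | 3 |
| Unary system | all itineraries | **coNP**-complete | 5 |
| Stratified unary domain | one goal, all instances | undecidable | 6 |
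| Stratified unary or monadic domain | all itineraries, all instances | decidable | 7 |

Table 1: The complexity of exact analysis.

## 5. Analyzing Plateaus

**Definition 2.** *Let $F$ be a fact set, $g\subseteq F$ a goal, and $k$ an integer. Let $\mathcal A$ be a family of fact sets, each of which meets $g$ and is contained in an add list. Put*
$$T=\{u\in S\mid u\subseteq F\setminus A\text{ for some }A\in\mathcal A\}.$$
*We call $(F,g,k,\mathcal A)$ a* trap *if:*

1. *some $s\in T$ has $h^+(s,F)\le k$; and*
2. *whenever $v$ is a successor of a state in $T$ and $h^+(v,F)\le k$, we have $v\in T$.*

The definition refers to single steps only. A trap clearly violates (R). The point is the converse.

**Theorem 2.** *A system is robust iff it has no trap.*

The proof chooses a violation of (R) with minimal heuristic value and, subject to that, maximal $F$. Maximality confines the plateau to $F$. Minimality shows that the plateau covers every state inside $F\setminus A$, whenever $A$ is what the last step of one of its optimal relaxed plans contributes.

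If add lists have size at most $e$, as they do for some $e$ in any fixed STRIPS domain, then $|\mathcal A|\le 2^e|O|$. So a trap has polynomial size, however large the plateau and however long the paths inside it.

**Theorem 3.** *For every fixed $e$, robustness of systems with add lists of size at most $e$ is in $\Pi_2^p$. For $e\ge4$ it is $\Pi_2^p$-complete, even for finite-domain systems with binary variables.*

## 6. Analyzing Unary Operators

Consider a unary system. A *box* is a fact set $R$ containing at least one value of each variable. For $s\subseteq R$, let $\mathrm{cl}_R(s)$ be the set of facts relaxed reachable from $s$ by operators whose effect lies in $R$. A state $s$ *spans* $R$ if $\mathrm{cl}_R(s)=R$. The *restriction* to $R$ keeps the facts of $R$ and the operators whose precondition and effect lie in $R$.

**Definition 3.** *A unary system is* relaxed invertible *if, for every box $R$, state $s\subseteq R$ and fact $(x,c)$,*
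$$(x,c)\in\mathrm{cl}_R(s)\quad\text{implies}\quad(x,s(x))\in\mathrm{cl}_R(s[x:=c]).$$

In words, if the relaxation can change a variable using certain facts, then it can change that variable back using the same facts.

**Theorem 4.** *For a unary system, the following are equivalent.*

(a) *The system is robust.*

(b) *The system is relaxed invertible.*

(c) *If a box $R$ is spanned by some state, then there is a path inside $R$ from any state in $R$ to any other.*

(d) *The state space is undirected, and no restriction to a box has a local minimum for any single goal.*

Condition (d) mentions no itineraries. It shows that, on undirected unary systems, Definition 3 subsumes every sound goal-independent criterion that is preserved when variable values are deleted.

The step from (b) to (c) is constructive. It joins two states by passing through two smaller boxes, and it never computes $h^+$.

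**Theorem 5.**

(i) *Robustness of unary systems is* **coNP**-*complete, even with binary variables and invertible transitions.*

(ii) *A unary system with binary variables is robust iff no itinerary of length two has a local minimum.*

(iii) *There is an algorithm that, given a unary system, a state, a goal and any relaxed plan of length $k$, outputs operators with polynomial delay. It either completes a plan of length at most $2^k-1$, or stops with a violation of Definition 3.*

The algorithm need not know whether the system is robust. When it fails, its output is an exact diagnosis: a variable, a state and a box that give rise to a local minimum for some itinerary.

## 7. Analyzing Domains

A lifted *unary domain* has a finite ordered set of types, static predicates, fluents and action schemas. A fluent $f$ has argument types and a nonempty range, given by a list of value types and symbolic values. A schema has typed parameters. Its precondition is a conjunction of static atoms and atoms $f(\bar u)=v$, and its only effect is some $f(\bar u):=v$. Here $\bar u$ are parameters, and $v$ is a parameter or a symbolic value.

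An *instance* supplies a finite nonempty set of objects for each type, and any interpretation of the static predicates. Its variables are the ground terms $f(\bar a)$. Its operators are the groundings whose static atoms hold. Distinct parameters may be bound to the same object.

**Definition 4.** *A unary domain is* stratified *if:*

1. *the value types of each fluent precede all its argument types;*
2. *within a precondition, atoms with the same fluent have the same right-hand side; and*
3. *each fluent of arity at least 2 has a value* false *that occurs in no precondition.*

Condition 2 makes all ground preconditions consistent. Boolean predicates used positively satisfy all three conditions. So does Logistics, with types ordered as cities, locations, vehicles, packages. Arities are unrestricted, and causal graphs may be cyclic.

**Definition 5.** *A STRIPS domain is* monadic *if its predicates have arity at most 1, each add list mentions at most one parameter, and legal states are specified by a Presburger formula. The formula may refer to the nullary facts and, for each set of unary predicates, to the number of objects satisfying exactly that set. Every nonempty finite set of objects is required to yield a system.*

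Gripper is monadic once rooms and hands are absorbed into predicate names. So are Simple-TSP, and Ferry with fixed locations and any number of cars.

For a fixed goal, no complete automatic analysis exists:

**Theorem 6.** *Given a stratified unary domain and a nullary goal fact, it is undecidable whether all instances are free of local minima for that goal.*

For robustness it does:

**Theorem 7.** *Given a stratified unary domain or a monadic domain, it is decidable whether all its instances are robust.*

In the first case, we unravel a violation of Definition 3 into one of bounded treewidth. Both derivations in Definition 3 are confined to the box $R$, which makes them expressible in monadic second-order logic. In the second case, we make a trap symmetric, after which it can be described by counting objects. We claim no useful runtime bound for either procedure.

## 8. Benchmark Performance Guarantees

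We take Logistics in its finite-domain form, and the other domains in STRIPS with their physically possible states.

**Proposition 2.** *All instances of Logistics, Gripper, Ferry and Simple-TSP are robust. Miconic-STRIPS and Blocksworld-NoArm have instances that are not.*

Hence the procedures of Theorem 7 prove the absence of local minima in Logistics, Gripper and Simple-TSP, for all instance sizes at once. TorchLight's global analysis does not succeed on Gripper even for individual instances. On the other hand, it does succeed on Miconic-STRIPS, by exploiting that a served passenger is never needed on board again. An itinerary may ask for just that.

## 9. Related Work

The closest work is that of Hoffmann (2005, 2011). Replacing an executed operator by its inverse in a relaxed plan is his idea, and we use it in Propositions 1 and 2 and Theorem 6. The complexity of acyclic and reversible tasks was studied by Chen and Giménez (2010), and plan construction for such tasks by Williams and Nayak (1997). Theorem 5 makes no assumption on the causal graph.

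Helmert, Sievers, Rovner and Corrêa (2022) show that verifying descending, dead-end avoiding potential heuristics is **PSPACE**-complete, and that modified properties lie in the polynomial hierarchy. Those properties demand an improving immediate successor, so there are no plateaus to cross. Abdulaziz, Pommerening and Corrêa (2022) work towards proving such properties for entire domains in a theorem prover. Pereira, Corrêa and Seipp (2026) check them by search on training tasks.

Inductive sets are used as unsolvability certificates by Eriksson, Röger and Helmert (2017). We borrow the word "trap" from Lipovetzky, Muise and Geffner (2016), whose traps are DNF formulas closed under all steps. Our contribution is completeness: for robustness, terms no larger than an add list always suffice. In spirit, Theorem 4 follows the characterization of matroids by the success of the greedy algorithm for all objectives (Edmonds, 1971). For binary unary systems, the relaxed reachable box is known in Boolean network theory as a principal trapspace (e.g., Gadouleau, 2026).

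Theorem 6 adapts Shmueli's (1993) use of grammars for Datalog containment. Unravelling derivations into structures of bounded treewidth is a standard database technique (Courcelle, 1991). Stratified types are known from many-sorted logic (Abadi, Rabinovich, & Sagiv, 2010).

## 10. Conclusion

Asking about all sequences of goals turns the absence of local minima into a property with explicit witnesses. For unary operators it has a simple exact description, and for two classes of lifted domains it is decidable.

Several questions remain. We do not know the exact complexity for add lists of size 2 or 3. It would be valuable to have one decidable class covering both arbitrary road maps and capacity constraints, and to accommodate one-time requests as in Miconic-STRIPS. Finally, Theorems 3 and 5 reduce exact analysis to one QBF or SAT query. Whether these queries are easy in practice is an experimental question.

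## Appendix A. Technical Details and Proofs

### A.1 Robustness and Clients

*Proof of Lemma 1.* Assume (R), and let $(s,j)$ with $j<m$ have finite value. Put $F=g_{j+1}\cup\dots\cup g_m$. Follow an $F$-safe path to $g_{j+1}$, then advance the counter. This reaches a smaller value without exceeding the initial one.

Conversely, let the system be robust, and let $s,F,g$ be as in (R). Take the itinerary consisting of $g$ followed by the single facts of $F$. There is a monotone path from $(s,0)$ to the goal. Its part before the first counter step is $F$-safe and ends in a state containing $g$. ∎

*Proof of Proposition 1.* Let $\Sigma$ be robust and $y$ a client. We verify (R) for a state $(s,c)$, a fact set $F$ and a goal $g\subseteq F$. An optimal relaxed plan can be ordered as a sequence $P$ of operators of $\Sigma$, followed by a sequence $Q$ of operators on $y$. Let $R$ be the result of $P$ from $s$. The transitions of $Q$ form a tree rooted at $c$, and their conditions lie in $R$.

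Suppose $h^+(t,R)\le|P|$ and $d$ is a node of the tree. Then $h^+((t,d),F)\le|P|+|Q|$: achieve $R$, and use the tree with the path from $c$ to $d$ inverted.

If $g$ specifies a value of $y$, move $y$ along the tree to that value. Before each transition, achieve its condition by an $R$-safe path. At the end, achieve the rest of $g$ by another $R$-safe path. Throughout, $h^+(\cdot,R)\le|P|$, so the entire path is $F$-safe.

For the second claim, add to the itinerary counter the reverse of each step, under the same condition. The counter is then a client, and heuristic values at counter value 0 are unchanged. If no such task has a local minimum, the proof of Lemma 1 gives (R). ∎

### A.2 Traps

*Proof of Theorem 2.* Given a trap, take $s$ as in condition 1. By condition 2, all $F$-safe paths from $s$ stay in $T$. No state of $T$ contains $g$, because each $A\in\mathcal A$ meets $g$. So (R) fails.

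For the converse, call $(s,F,g)$ *bad* if it violates (R). Choose a bad triple with $k=h^+(s,F)$ minimal and, subject to that, $|F|$ maximal. Let $B$ be the set of states reachable from $s$ by $F$-safe paths. No state of $B$ contains $g$, so $k\ge1$. For each $t\in B$ the triple $(t,F,g)$ is bad, so $h^+(t,F)=k$ by minimality.

For each $t\in B$, fix an optimal relaxed plan $P_t$ for $F$. We claim that its result $R$ equals $F$. Indeed, $R\supseteq F$ and $h^+(t,R)=k$. Thus every $R$-safe path from $t$ is $F$-safe, and $(t,R,g)$ is bad. Maximality gives $R=F$.

Let $o_t$ be the last operator of $P_t$, and let $R_t$ be the result of the preceding $k-1$ operators. Put $A_t=F\setminus R_t$. Then $t\subseteq R_t\subseteq F$, $\mathrm{pre}_{o_t}\subseteq R_t$ and $A_t\subseteq\mathrm{add}_{o_t}$. We next show:

(∗) *Every goal $u\subseteq R_t$ is contained in a state of $B$.*

Since $h^+(t,R_t)\le k-1$, the triple $(t,R_t,u)$ is not bad. So an $R_t$-safe path leads from $t$ to a state containing $u$. Appending $o_t$ turns any relaxed plan for $R_t$ into one for $F$. Hence $h^+(\cdot,F)\le k$ along this path, and the path stays in $B$. This proves (∗).

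By (∗), $g\not\subseteq R_t$, so $A_t$ meets $g$. Let $\mathcal A=\{A_t\mid t\in B\}$. The corresponding set $T$ consists of the states contained in some $R_t$. It includes $s$, which gives condition 1.

For condition 2, let an operator lead from $u\in T$ to $v$, where $h^+(v,F)\le k$. By (∗), $u\subseteq u'$ for some $u'\in B$. The same operator leads from $u'$ to a state $v'\supseteq v$. Then $h^+(v',F)\le k$, so $v'\in B$. Therefore $v\subseteq v'\subseteq R_{v'}$, and $v\in T$. ∎

*Proof of Theorem 3.* To show that a system is not robust, guess $F$, $g$, $k\le|\mathcal F|$ and $\mathcal A$. Also guess a state containing $g$, and a state and relaxed plan witnessing condition 1. Condition 2 is a universal statement about a state, an operator and a relaxed plan of length at most $k$. Thus non-robustness is in $\Sigma_2^p$.

For hardness, take a formula $\forall\bar a\,\exists\bar b\,\varphi$ with $\varphi$ a nonempty 3-CNF. Deciding its truth is $\Pi_2^p$-complete (Stockmeyer, 1976). Add a new positive literal $d$ to every clause. Then give each occurrence of a variable its own copy, and tie the copies of each variable by a cycle of implications. The resulting CNF $\psi$ has $n$ variables, the copies, and each literal occurs in at most two clauses. For each value of $\bar a$, it has a model with $d=1$. It has a model with $d=0$ iff $\exists\bar b\,\varphi$ holds.

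The system has the following binary variables and operators.

- The *switches* can be toggled unconditionally. They are the $a_i$, a variable $z$, and a set $W$ with one variable for each copy and one for each clause of $\psi$.
- Two further variables $x,y$ can be toggled if $z=1$. Also, $x$ can be toggled if $y=1$ and all of $W$ is 0, and $y$ can be toggled if $x=0$ and all of $W$ is 1.
- Each literal $\ell$ has a *block*. It consists of the switch of its copy, the switches of the clauses containing $\ell$, and $z$ if $\ell$ is a negated copy of $d$. Every assignment to the block is the effect of an operator. If $\ell$ is on a copy of $a_i$, these operators require the value of $a_i$ that makes $\ell$ true. Otherwise they have no precondition.

Effects have size at most 4, and no operator affects the switches of two copies.

Suppose some value of $\bar a$ has no suitable $\bar b$. Let $s$ have this value, $y=1$, and all other variables 0. Let $F$ consist of $s$ and both values of $x$, $y$ and all variables in $W$. A model with $d=1$ gives $n$ block operators setting $W$ to 1. After these, $x$ and $y$ can be changed in the relaxation. So $h^+(s,F)\le n+2$.

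Let $t=s[x:=1][y:=0]$. From $t$, neither $x$ nor $y$ can change before $z=1$ is achieved. A relaxed plan for $F$ of length at most $n+2$ would consist of one operator for each of $x$, $y$ and the $n$ copies. Its block operators would thus select consistent literals that agree with $\bar a$, hit all clauses, and include a negated copy of $d$. These extend to a model of $\psi$ with the given $\bar a$ and $d=0$, a contradiction. So $h^+(t,F)>h^+(s,F)$, and (R) fails for $g=t$.

Now suppose the formula is true. Take any $s$ and $F$, and an optimal relaxed plan $P$ with result $R$. Call a variable *doubled* if $R$ contains both its values. We can choose $P$ so that

(†) *$R$ contains $z=1$, or at most one of $x,y$ is doubled.*

Indeed, if (†) fails, then $P$ uses both operators conditioned on $W$, so all of $W$ is doubled. Hence $|P|\ge\alpha+n+2$, where $\alpha$ counts the doubled $a_i$. Take a model with $d=0$ for the value of $\bar a$ in $s$. Toggle the $\alpha$ variables, use the model's $n$ blocks to assign the opposite of $s$ to $W\cup\{z\}$, and toggle $x$ and $y$. This plan is no longer than $P$, and achieves $R$ and $z=1$.

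Given (†), every state $t\subseteq R$ has $h^+(t,R)\le|P|$. To see this, order $P$ so that the operators on $\bar a$ come first and those on $x,y$ last. Change each effect so that doubled variables receive the value missing in $t$. If $R$ contains $z=1$, use that condition for $x$ and $y$. Otherwise at most one of them moves, and its original condition is available.

Likewise, any state in $R$ can be reached from $s$ inside $R$. Set the switches so as to enable the required toggles of $x,y$, perform these, and then set the switches to their target values. Such a path is $F$-safe, and every goal $g\subseteq F$ extends to a state in $R$. So (R) holds. ∎

### A.3 Unary Operators

*Proof of Theorem 4.* Each operator adds one fact. So a state $s\subseteq R$ has $h^+(s,R)\ge|R|-|X|$, with equality iff it spans $R$.

(a) ⇒ (b). Let $(x,c)\in R':=\mathrm{cl}_R(s)$, and put $t=s[x:=c]$. By (R), an $R'$-safe path leads from $s$ to $t$. Hence $h^+(t,R')\le h^+(s,R')=|R'|-|X|$. So $t$ spans $R'$, and $(x,s(x))\in\mathrm{cl}_R(t)$.

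(b) ⇒ (c). If $r$ spans $R$ and $(x,c)\in R$, then by (b) the closure of $r[x:=c]$ contains $r$, and so equals $R$. Changing one variable at a time, we see that every state in a spanned box spans it.

We construct a path from $s$ to $t$ inside a spanned box $R$, by recursion on $|R|$. If $s=t$, take the empty path. Otherwise, let $f$ be the last fact obtained in deriving $R$ from $s$, and $f'$ the last fact obtained in deriving $R$ from $t$. Then $s$ spans $R\setminus\{f\}$, and $t$ spans $R\setminus\{f'\}$. There are two cases.

- *$R\setminus\{f,f'\}$ is a box.* Choose a state $u$ in it. Go from $s$ to $u$ inside $R\setminus\{f\}$, then from $u$ to $t$ inside $R\setminus\{f'\}$.
- *It is not a box.* Then $f$ and $f'$ are the only two values in $R$ of some variable. The operator $o$ that derived $f$ has its precondition in $R\setminus\{f\}$. Extend this precondition to a state $u\subseteq R\setminus\{f\}$, and go from $s$ to $u$ inside that box. Applying $o$ replaces $f'$ by $f$. Now go to $t$ inside $R\setminus\{f'\}$.

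(c) ⇒ (a). Let $R$ be the result of an optimal relaxed plan from $s$ for $F$. Then $s$ spans $R$, and $h^+(s,F)=|R|-|X|$. Every state $t\subseteq R$ can reach $s$ inside $R$, and therefore spans $R$. So $h^+(t,F)\le|R|-|X|$, and every path from $s$ inside $R$ is $F$-safe. Extend $g$ to a state in $R$ and apply (c).

(c) ⇒ (d). For a step from $s$ to $t$, apply (c) to the box $s\cup t$ to obtain the reverse step. Restrictions inherit (c), and so are robust.

(d) ⇒ (c). Let $s$ span $R$. In the restriction to $R$, every state $t$ has $h^+(s,t)<\infty$. As there are no local minima, $t$ is reachable from $s$ inside $R$. These paths can be reversed. ∎

*Proof of Theorem 5.* (i) A violation of Definition 3 can be checked in polynomial time. For hardness, take a DNF whose variables can be toggled unconditionally. Add variables $x,y$ that can be toggled under each of its terms. Let $x$ also be toggled if $y=1$, and $y$ if $x=0$. If the DNF is a tautology, every variable can be toggled in every state, so (c) holds. Otherwise, fix a falsifying assignment, and consider the box in which only $x,y$ vary. It is spanned by $(x,y)=(0,1)$, while $(1,0)$ is isolated in it. So (c) fails.

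(ii) The proof of (a) ⇒ (b) needs only an $R'$-safe path to $t$. With binary variables, $R'=t\cup\bar t$ for some state $\bar t$. The itinerary $t,\bar t$ supplies the path, as in Lemma 1.

(iii) Let $R$ be the result of the relaxed plan, so $|R|-|X|\le k$. Extend the goal to a state in $R$, and run the recursion above. In each call, some state $r$ is known to span the box. If an endpoint does not span it, change $r$ into that endpoint one variable at a time. The first change after which the box is no longer spanned violates Definition 3, and we stop.

Otherwise, path lengths satisfy $L(0)=0$ and $L(j)\le2L(j-1)+1$. Each call does polynomial work of its own, the depth is at most $k$, and each completed call with distinct endpoints outputs an operator. So the delay is polynomial. ∎

### A.4 Single Goals

*Proof of Theorem 1.* For membership, enumerate all states and goals, and apply the polynomial-space test of Hoffmann (2011, Theorem 1).

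For hardness, we start from a unary binary system with two states $s_0,t_0$, and ask whether $s_0$ can reach $t_0$. This is **PSPACE**-hard, because it includes configuration-to-configuration reachability in constraint logic on graphs of degree 3 (Hearn & Demaine, 2005). There, each edge is a variable whose reversal depends on at most four other edges.

First add three binary variables $r,p,q$.

- All original operators receive the condition $r=0$. Setting $r:=1$ is unconditional. While $r=1$, each original variable can be set to its value in $s_0$. Setting $r:=0$ requires $s_0$.
- Setting $p:=0$ or $q:=0$ is unconditional. Setting $p:=1$ requires $q=0$, and $q:=1$ requires $p=0$. If $p=q=1$, every variable introduced so far can be toggled.

Call this system $M$, with $n$ variables. Let $b$ and $a$ extend $s_0$ and $t_0$, respectively, by $r=p=q=0$. From any state of $M$, all facts can be reached in $n$ relaxed steps, and $b$ can be reached by real steps. From $b$, no real path makes $p=q=1$, so $b$ reaches $a$ iff $s_0$ reaches $t_0$. Let $\bar a$ be the bitwise complement of $a$.

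Now add three more binary variables $z,w,f$.

- $z$ can be toggled unconditionally. If $z=1$ or $w=1$, every variable of $M$ can be toggled. We call such states *open*.
- Setting $w:=0$ is unconditional. Setting $w:=1$ is possible under $z=1$, and also under $a$.
- Setting $f:=1$ requires $w=1$ and $\bar a$. There is no operator for $f:=0$.

Suppose $b$ cannot reach $a$, and take the goal $a\cup\{z=0,f=1\}$. A relaxed plan must also achieve $\bar a$ and $w=1$. All states with $z=w=f=0$ therefore have value $n+2$, and setting $z:=1$ raises this to $n+3$. Starting from $b$, neither $w$ nor $f$ can change unless $z$ does. So we have a local minimum.

Suppose instead that $b$ reaches $a$, so that every state of $M$ does. Take a state $s$ and a goal $G$ with $0<h^+(s,G)<\infty$. In *case A*, $G$ requires no change of $f$, and we put $F=G$. In *case B*, $f$ must change from 0 to 1, and we put $F=G\cup\bar a\cup\{w=1\}$. Let $H(u)=|F\setminus u|$. As long as $f$ is unchanged, $h^+(u,G)=h^+(u,F)$. This value is $H(u)$ or $H(u)+1$, and it is $H(u)$ if $u$ is open.

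An open state is not a local minimum. In case A, establish a missing fact, preferring variables of $M$ to $w$, and $w$ to $z$. This lowers $h^+$. In case B, toggle the variables of $M$ towards $\bar a$, and set $w:=1$. None of these steps raises $H$. Then $f:=1$ lowers $h^+$.

So let $s$ not be open. It suffices to reach an open state or a smaller value without exceeding $h^+(s,G)$. If $h^+(s,G)=H(s)+1$, or if $F$ contains $z=1$, set $z:=1$. Otherwise, an optimal relaxed plan adds only facts of $F$, and $z=1$ is not among them.

In case A, apply the first operator of that plan. This lowers $H$. Either $h^+$ drops, or it stays the same and now equals $H+1$, which was just treated.

In case B, the relaxed plan obtains $w=1$ under $a$, so $a\subseteq s\cup F$. As $\bar a\subseteq F$, each variable of $M$ has a fact in $F\setminus s$. Hence $H(s)\ge n+2$. But every state with $z=w=f=0$ has value at most $n+2$. So we can move to $a$ by the operators of $M$ and set $w:=1$. This reaches an open state of value at most $n+2$. ∎

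### A.5 Lifted Domains

*Proof of Theorem 6.* It is undecidable whether a grammar in Chomsky normal form, with start symbol $N_0$, generates all nonempty words (Hopcroft & Ullman, 1979).

Use one type, and static predicates $\mathit{first}$, $\mathit{last}$, and $E_a$ for each letter $a$. The fluents are $x\in\{0,1\}$ and the Booleans $y$, $\mathit{done}$, $r(u)$, and $N(u,v)$ for each nonterminal. The goal is $\mathit{done}$. The schemas are as follows, where Boolean effects set the fluent to true.

| Effect | Precondition |
|---|---|
| $N(u,v)$ | $E_a(u,v)$, for each rule $N\to a$ |
| $N(u,w)$ | $N'(u,v),\ N''(v,w)$, for each rule $N\to N'N''$ |
| $x:=1$ | none |
| $x:=0$ | $\mathit{first}(u),\ N_0(u,v),\ \mathit{last}(v)$ |
| $y$ | $x=1$ |
| $r(v)$ | $x=0,\ y,\ \mathit{first}(u),\ E_a(u,v)$ |
| $r(v)$ | $r(u),\ E_a(u,v)$ |
| $\mathit{done}$ | $r(v),\ \mathit{last}(v)$ |

This domain is stratified.

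If some nonempty word is not generated, take the path spelling it as the instance. Start with $x=0$ and all Booleans false. A relaxed plan exists. But $x:=0$ never becomes applicable, so $x=0$ and $y$ never hold together, and there is no plan. Hence there is a local minimum.

Suppose all nonempty words are generated, and take any state with $0<h^+<\infty$. Operators not affecting $x$ never raise $h^+$. Apply them until nothing changes. If $\mathit{done}$ is still false, consider the chain of $r$-facts leading to $\mathit{done}$ in a relaxed plan. By saturation, none of them is true. So the chain traces a nonempty labeled path from a first object to a last object, and $N_0$ is true of its endpoints.

Both operators on $x$ are thus applicable from now on. In a saturated non-goal state, an optimal relaxed plan must begin by switching $x$. Executing this switch does not raise $h^+$, as it can be replaced in the relaxed plan by the opposite switch. Alternate switching and saturating. After at most two switches, $y$ and $x=0$ hold, and saturation achieves $\mathit{done}$. The entire path is monotone. ∎

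*Proof of Theorem 7 for stratified unary domains.* We use the following result (Courcelle, 1990; Courcelle & Engelfriet, 2012). Given a monadic second-order (MSO) sentence and an integer $w$, it is decidable whether the sentence has a finite model of treewidth at most $w$.

*Witnesses.* A *witness* consists of an instance, fact sets $\mathcal S\subseteq\mathcal R$, and facts $p\in\mathcal S$ and $q\in\mathcal R$ on the same variable, such that:

- $\mathcal S$ gives at most one value to each variable, and exactly one to each variable whose fluent has arity at most 1;
- $q\in\mathrm{cl}_{\mathcal R}(\mathcal S)$ and $p\notin\mathrm{cl}_{\mathcal R}((\mathcal S\setminus\{p\})\cup\{q\})$.

Here closure is defined as before, although $\mathcal R$ need not be a box. A violation of Definition 3 is a witness. Conversely, given a witness, assign *false* to all variables undefined in $\mathcal S$, and add these facts to $\mathcal S$ and $\mathcal R$. They occur in no precondition, so nothing new becomes derivable, and we obtain a violation. By Theorem 4, it remains to decide whether a witness exists.

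Encode a witness as a structure whose elements are the objects, the true static atoms, and the facts of $\mathcal R$. Atoms and facts are labeled, and are linked to the objects they mention. A fact belongs to a closure iff it belongs to every subset of $\mathcal R$ that contains the starting set and is closed under the schemas. Being closed is a first-order property. So being a witness is expressible in MSO. We show that, if a witness exists, then one exists within a computable treewidth bound.

*Unravelling.* Let $R,s,(x,c)$ violate Definition 3 in an instance $I$. Put $p=(x,s(x))$ and $q=(x,c)$. Take a finite derivation tree for $q$ from $s$ inside $R$. Each node carries a fact of $R$. Either the node is a leaf and its fact lies in $s$, or it carries a ground operator with that effect and has one child for each fluent precondition.

For each node $\nu$, form a *bag* $B_\nu$. Begin with the objects of its fact and operator, the objects of $p$ and $q$, and one fixed object of each type. Close this set under $s$: if it contains $\bar a$, and the value of $f(\bar a)$ in $s$ is an object, add that object. By condition 1 of Definition 4, the closure can be formed in one pass from the last type to the first. So $|B_\nu|\le w$ for a number $w$ computable from the domain.

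Make a copy of $B_\nu$ for each node, and identify copies of the same object at adjacent nodes. The resulting classes are the objects of a new instance $I'$. Each lives on a connected subtree. Let $\eta$ map each class to its original. Call an atom or fact *local* if all its objects live at a common node. The true static atoms of $I'$ are the local ones whose image is true in $I$. Let $\mathcal S$ and $\mathcal R$ consist of the local facts whose image lies in $s$ and $R$, respectively. The objects of $p$ and $q$ lie in every bag, so these facts have unique preimages $p'$ and $q'$.

We check that this is a witness. Suppose $\mathcal S$ gives a value to $f(\bar a')$ at node $\nu$, and a value at node $\mu$. Both have the same image, namely the value $b$ of $f(\eta\bar a')$ in $s$. If $b$ is symbolic, they are equal. Otherwise, note that $\bar a'$ lives on the whole path from $\nu$ to $\mu$. By closure, every bag on this path contains $b$, so the two copies are identified. Closure also gives a value to every variable of arity at most 1.

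The derivation tree lifts to $I'$ node by node, because the objects of a child's fact belong to both its own bag and its parent's. So $q'\in\mathrm{cl}_{\mathcal R}(\mathcal S)$.

Finally, $\eta$ maps operators of $I'$ to operators of $I$: it preserves static atoms, and all groundings are consistent by condition 2. It maps $\mathcal R$ into $R$. As $p'$ is the only preimage of $p$, it maps $(\mathcal S\setminus\{p'\})\cup\{q'\}$ into $s[x:=c]$. A derivation of $p'$ from this set would therefore give $p\in\mathrm{cl}_R(s[x:=c])$, which is false.

The bags form a tree decomposition of the objects. Each local atom or fact can be attached in one additional bag of size at most $w+1$. So the encoding has treewidth at most $w$. ∎

*Proof of Theorem 7 for monadic domains.* We use the logic BAPA, which has quantifiers over subsets of a finite universe and over integers, Boolean set operations, cardinalities, and Presburger arithmetic. It is decidable whether a BAPA sentence holds in some finite universe (Feferman & Vaught, 1959; Kuncak, Nguyen, & Rinard, 2006).

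Let $Z$ be the set of nullary facts and $U$ the set of unary predicates. A fact set is described by $|Z|$ bits and $|U|$ sets of objects. Single objects are sets of size 1. Thus "is a state", "is a goal" and "is a successor of" are expressible. By Theorem 2, it suffices to express the existence of a trap. Two ingredients are missing.

*The family $\mathcal A$.* A permutation of the objects that fixes $F$ and $g$ maps traps to traps. The union of the families of two traps with the same $F,g,k$ again gives a trap. So we may assume that $\mathcal A$ is invariant under these permutations. Each $A\in\mathcal A$ mentions at most one object. Its orbit is determined by $A\cap Z$ and by the predicates which that object satisfies in $A$, in $F$ and in $g$. There are finitely many such descriptions, independently of the instance. Quantification over $\mathcal A$ thus becomes a finite disjunction, and in each disjunct membership in $T$ is expressible.

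*The relation $h^+(v,F)\le k$.* Call the object mentioned in an operator's add list, if there is one, its *recipient*. Take a relaxed plan from $v$ for $F$. For each $\sigma\subseteq U$ whose predicates all come to hold of some object, choose an object $w_\sigma$ for which this happens first. Let $W$ consist of these objects and the recipients of the first achievers of the nullary facts. Then $|W|\le2^{|U|}+|Z|$.

In each operator, rebind every parameter that does not occur in the add list to $w_\sigma$, where $\sigma$ is the set of predicates required of it. Applicability and add lists are preserved. Call the operators with no recipient or with a recipient in $W$ the *core*. The core now mentions only $W$, is applicable by itself, and achieves the part of $F$ on $Z$ and $W$. For each $i\notin W$, the operators with recipient $i$ mention only $W\cup\{i\}$, and are applicable directly after the core.

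For a set $W$ and a core over it, let $c_i$ be the least number of further relaxed steps over $W\cup\{i\}$ that achieve the facts of $F$ about $i$. We conclude that $h^+(v,F)\le k$ iff there are a set $W$ within the size bound and a core of some length $\ell$, achieving the part of $F$ on $Z$ and $W$, such that
$$\ell+\sum_{i\notin W}c_i\le k.$$
The "if" direction follows by concatenation. Cores without redundant steps have bounded length, so there are finitely many up to renaming. Given the core and the facts of $v$ on $Z$ and $W$, the number $c_i$ is computable from the predicates that $i$ satisfies in $v$ and in $F$. The sum is therefore a linear combination of cardinalities, where classes with $c_i=\infty$ must be empty. This is expressible in BAPA. ∎

### A.6 Benchmarks

*Proof of Proposition 2.* Logistics is obtained from the empty system by adding vehicles and then packages as clients. So it is robust by Proposition 1.

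In Gripper, Ferry and Simple-TSP, the operators come in pairs $o,\bar o$: opposite moves, or picking up and dropping at the same place. If $o$ leads from $t$ to $t'$, then $\bar o$ is applicable in $t'$, and $t\subseteq t'\cup\mathrm{add}_{\bar o}$.

Take an optimal relaxed plan from $s$ for $F$, with result $R$. Let $K$ consist of its operators and their partners. Every path from $s$ using only $K$ is $F$-safe. Indeed, on executing $o\in K$, remove an occurrence of $o$ or $\bar o$ from the current relaxed plan, and put $\bar o$ in front. This is a relaxed plan of the same length for the new state, and it still represents every pair. It remains to reach any goal $g\subseteq R$ using $K$. The moves in $K$ connect all vehicle positions in $R$.

In Simple-TSP, traverse all these moves and finish at the position required by $g$, if any.

In Gripper, call a ball *active* if an operator of $K$ moves it. A hand holding an inactive ball is never freed in the relaxed plan, so $K$ does not use it. On such hands and on inactive balls, $g$ agrees with $s$. For each active ball, its positions in $R$ are connected by $K$. First drop all active balls that are held. Then carry the active balls, one at a time, to the room required by $g$, or to a room where $K$ can pick them up into the hand required by $g$. Perform these final pickups. They use distinct hands, none of which $g$ requires to be free, because $g$ is part of a state. Finally move the robot. Ferry is the same, with one hand and more rooms.

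In Miconic-STRIPS, let the only passenger be on board and not yet served, with the lift at the destination, which differs from the origin. Let $F=\{\mathit{boarded},\mathit{served}\}$ and $g=\{\mathit{served}\}$. Then $h^+(s,F)=1$. Directly after the passenger departs, the value is 2. So (R) fails.

In Blocksworld-NoArm, let $s$ have $a$ on $b$ on $c$, and $d$ alone on the table. Let $F$ be the result of the relaxed plan that moves $a$ to $d$ and then $b$ to $d$. It contains the state $t$ with $a$ on $b$ on $d$, and $c$ alone. From $t$, a relaxed plan for $F$ must move $a$ to $d$ and $b$ to $c$, and neither move is applicable in $t$. So $h^+(t,F)\ge3>h^+(s,F)$, and (R) fails for $g=t$. ∎
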